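# Short proofs for testing additive integrality gaps

Claude

*Autonomous unpublished manuscript*

**Abstract** Eisenbrand, Hähnle, Pálvölgyi and Shmonin proved that it is NP-hard to decide whether a family of integer programs with one equation has additive integrality gap at most 1. They also proved that, for the all-one objective and a fixed number of equations, any fixed bound on the gap can be tested in polynomial time. We give elementary proofs of both results. Hardness follows by a single many-one reduction from unbounded subset sum. The algorithm lists short sums of columns and, for each basis, compares a count with a determinant. It uses neither hyperplane arrangements nor integer programming in fixed dimension. The same count proves their more general theorem on relaxed Hilbert bases of pointed cones.

**Mathematics Subject Classification** 90C10 · 52C07 · 68Q25

## 1 Introduction

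Let $A\in\mathbb Z^{d\times n}$ have rank $d$ and let $c\in\mathbb Z^n$. Each right-hand side $b\in\mathbb Z^d$ defines an integer program and its linear relaxation, with values

$$\operatorname{IP}(b)=\min\{c^{\mathrm T}x: Ax=b,\ x\ge 0\text{ integral}\},\qquad \operatorname{LP}(b)=\min\{c^{\mathrm T}x: Ax=b,\ x\ge0\}.$$

An infeasible program has value $+\infty$. To exclude unbounded programs, we require $y^{\mathrm T}A\le c^{\mathrm T}$ to be solvable.

One would like to recognize the pairs $(A,c)$ whose relaxation is accurate for all right-hand sides at once. For an integer $\gamma\ge0$, the pair has *additive integrality gap at most $\gamma$* if

$$\operatorname{IP}(b)\le\lceil \operatorname{LP}(b)\rceil+\gamma\qquad\text{for all } b\in\mathbb Z^d\text{ with }\operatorname{LP}(b)<\infty. \tag{1}$$

The case $\gamma=0$ is the integer rounding property of Baum and Trotter [1]. For fixed $d$, it is decidable in polynomial time by the Hilbert basis test of Cook, Lovász and Schrijver [2]. Eisenbrand, Hähnle, Pálvölgyi and Shmonin [3] introduced the problem of testing (1) for positive $\gamma$.

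### 1.1 Contribution of this paper

We give new proofs of the two main results of [3].

(a) Deciding (1) is NP-hard already for $d=\gamma=1$ (Theorem 1).

(b) If $d$ and $\gamma$ are fixed and $c$ is the all-one vector $\mathbf 1$, then (1) can be decided in polynomial time (Theorem 2).

The proof of (a) in [3] starts from the hardness of the Frobenius problem [12]. It applies a parity construction, lifts the result to the plane, and returns to integer programs through a unimodular transformation and a characterization of (1) by relaxed Hilbert bases. We replace this chain, including the appeal to [12], by one explicit integer program built from an instance of unbounded subset sum.

The proof of (b) in [3] confines the search for a counterexample to a bounded region and lists the integer points of that region which are not counterexamples. To find out whether any other integer point remains, it constructs two hyperplane arrangements and runs Lenstra's algorithm [7] on the intersections of their cells. We work in the half-open parallelepipeds spanned by the bases of $A$. The number of integer points in such a parallelepiped is a determinant, so we can tell whether a list of them is complete from its length.

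In [3], result (b) is derived from a test for relaxed Hilbert bases of pointed cones, which is polynomial for fixed $d$ and $\gamma$ under a hypothesis called property B. We do not need this test for (b), but Theorem 3 recovers it by the same count.

### 1.2 Related work

Reducing an integer point of a cone to a point of a parallelepiped is the classical step in the construction of Hilbert bases [14, Sect. 16.4]. Such parallelepipeds and the number of their integer points are also central to Sebő's work [15]. The idea of listing all short sums of columns is taken from [3]. Our addition is to check that list against the determinant. For $\gamma=0$, O'Shea and Sebő [10] study other ways of testing total dual integrality, including one based on test sets. Hoşten and Sturmfels [5] and Eisenbrand and Shmonin [4] compute gaps over integer-feasible right-hand sides when the number of variables is fixed.

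Ramírez Alfonsín [12] proved the Frobenius problem NP-hard under Turing reductions. Matsubara [9] showed that its decision version is $\Sigma_2^{\mathrm P}$-complete; see Rothvoss [13] for an exposition. Combined with this later result, the reduction of [3] even gives $\Pi_2^{\mathrm P}$-hardness in (a). Our reduction gives NP-hardness, the statement made in [3]. Its design is to make all residue classes but one easy to reach and to encode the instance in the remaining class. Klein [6, Theorem 4] used this design in a fine-grained reduction from subadditivity testing to the Frobenius problem.

### 1.3 Definitions, notation and standard facts

Let $\mathbb N=\{0,1,2,\dots\}$. We write $\operatorname{cone}(A)$ and $\operatorname{int.cone}(A)$ for the sets of non-negative real and non-negative integer combinations of the columns of $A$. As in [3], the columns of an integral matrix $A=(a_0,\dots,a_n)$ form a *$\gamma$-relaxed Hilbert basis* with respect to $a_0$ if $b+\gamma a_0\in\operatorname{int.cone}(A)$ for every integral $b\in\operatorname{cone}(A)$.

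A *basis* of $A$ is a nonsingular $d\times d$ submatrix $B$, and $c_B$ is the corresponding part of $c$. Put

$$\Pi(B)=\{r\in\mathbb Z^d: B^{-1}r\in[0,1)^d\}.$$

The proofs of (a) and (b) use only the following textbook facts.

**(F1)** If $A$ has rank $d$ and $\operatorname{LP}(b)$ is finite, then some basis $B$ satisfies $B^{-1}b\ge0$, $c_B^{\mathrm T}B^{-1}A\le c^{\mathrm T}$ and $\operatorname{LP}(b)=c_B^{\mathrm T}B^{-1}b$. The simplex method terminates with such a basis [14, Chap. 11].

**(F2)** The set $\Pi(B)$ contains exactly one representative of each coset of $B\mathbb Z^d$ in $\mathbb Z^d$. Hence $|\Pi(B)|=|\det B|$.

**(F3)** The *unbounded subset sum problem* is NP-complete: given positive integers $\alpha_1,\dots,\alpha_n,t$ in binary, decide whether $t\in\operatorname{int.cone}(\alpha_1,\dots,\alpha_n)$. See [8] or [11, Chap. 15].

## 2 Reduction to parallelepipeds

We first replace (1) by finitely many inequalities.

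**Lemma 1** *The pair $(A,c)$ has additive integrality gap at most $\gamma$ if and only if*

$$\operatorname{IP}(r)\le\lceil c_B^{\mathrm T}B^{-1}r\rceil+\gamma \tag{2}$$

*for every basis $B$ and every $r\in\Pi(B)$.*

*Proof* For $r\in\Pi(B)$ we have $B^{-1}r\ge0$, so $\operatorname{LP}(r)\le c_B^{\mathrm T}B^{-1}r$. Thus (1) implies (2).

Now assume (2), and let $b\in\mathbb Z^d$ have finite $\operatorname{LP}(b)$. Choose $B$ as in (F1) and round down componentwise: $z=\lfloor B^{-1}b\rfloor\in\mathbb N^d$. Then $r=b-Bz$ lies in $\Pi(B)$. Adding $z$ to the basic variables turns an integral solution for $r$ into one for $b$. Since $c_B^{\mathrm T}z$ is an integer,

$$\operatorname{IP}(b)\le c_B^{\mathrm T}z+\operatorname{IP}(r)\le\lceil c_B^{\mathrm T}(z+B^{-1}r)\rceil+\gamma=\lceil\operatorname{LP}(b)\rceil+\gamma.\qquad\square$$

## 3 Hardness with one equation

Let $\alpha_1,\dots,\alpha_n,t$ be an instance of unbounded subset sum. Doubling all numbers if necessary, we may assume $t\ge2$. Define

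$$q=t^3-t,\qquad S=\operatorname{int.cone}\big(t+1,\ \ t^2+t+1,\ \ t^2\alpha_1,\dots,t^2\alpha_n\big).$$

The first two generators will produce $q,q+1,\dots,q+t-1$. Whether the next integer, $q+t=t^3$, lies in $S$ depends on the instance.

**Lemma 2** *The following are equivalent:*

1. $t\in\operatorname{int.cone}(\alpha_1,\dots,\alpha_n)$;
2. *$S$ contains every integer that is at least $q$;*
3. $t^3\in S$.

*Proof* Assume the first statement. Multiplying by $t^2$ gives $q+t=t^3\in S$. For $0\le r\le t-1$ we have

$$q+r=r\,(t^2+t+1)+(t-1-r)\,t\,(t+1)\in S.$$

So $S$ contains the $t+1$ consecutive integers $q,\dots,q+t$. Adding multiples of $t+1$ gives the second statement, which in turn implies the third.

Finally, suppose that $t^3=(t+1)u+(t^2+t+1)v+t^2s$ with $u,v\in\mathbb N$ and $s\in\operatorname{int.cone}(\alpha_1,\dots,\alpha_n)$. Rearranging,

$$t^2\,(t-s-v)=(t+1)(u+v).$$

The integer $t-s-v$ therefore lies in $[0,t]$. It is divisible by $t+1$, because $t^2$ and $t+1$ are coprime, so it is zero. Hence $u=v=0$ and $s=t$, which is the first statement. $\square$

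**Theorem 1** *Deciding whether $(A,c)$ has additive integrality gap at most $1$ is NP-hard under many-one reductions, even if $A$ has one row and $c$ is a unit vector.*

*Proof* From the instance above, construct in polynomial time the family

$$\min\Big\{x_0:\ -q\,x_0+(t+1)u+(t^2+t+1)v+\sum_{i=1}^n t^2\alpha_ix_i=b,\quad u,v,x_0,\dots,x_n\in\mathbb N\Big\}.$$

For every $b\in\mathbb Z$ we have $\operatorname{LP}(b)=\max\{0,-b/q\}$, and

$$\lceil\operatorname{LP}(b)\rceil=\min\{k\in\mathbb N: b+kq\ge0\},\qquad \operatorname{IP}(b)=\min\{k\in\mathbb N: b+kq\in S\}.$$

If the instance is solvable, then by Lemma 2, $b+kq\ge0$ implies $b+(k+1)q\in S$. So the gap is at most 1.

Conversely, if the gap is at most 1, then the choice $b=t$ shows that $t\in S$ or $t+q\in S$. Every generator of $S$ exceeds $t$, so $t\notin S$. Thus $t^3=t+q\in S$, and the instance is solvable by Lemma 2. The theorem follows from (F3). $\square$

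The one-dimensional result [3, Theorem 2] also follows.

**Corollary 1** *It is NP-hard to recognize the lists of positive integers that are $1$-relaxed Hilbert bases with respect to their first entry.*

*Proof* List $q$ followed by the generators of $S$. Since $t+1$ divides $q$, this list still generates $S$. It is a 1-relaxed Hilbert basis exactly when the second statement of Lemma 2 holds. $\square$

## 4 All-one objectives and relaxed Hilbert bases

The set $\Pi(B)$ may be exponentially large. For $c=\mathbf 1$, however, only polynomially many of its points can satisfy (2), and we can count them.

**Theorem 2** *Fix $d$ and $\gamma$. Given $A\in\mathbb Z^{d\times n}$ of rank $d$, one can decide in polynomial time whether $(A,\mathbf 1)$ has additive integrality gap at most $\gamma$.*

*Proof* List the set $X=\{x\in\mathbb N^n:\mathbf 1^{\mathrm T}x\le d+\gamma\}$. For each basis $B$, compute

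$$G(B)=\big\{Ax:\ x\in X,\ \ B^{-1}Ax\in[0,1)^d,\ \ \mathbf 1^{\mathrm T}x\le\lceil\mathbf 1^{\mathrm T}B^{-1}Ax\rceil+\gamma\big\}.$$

Accept if and only if $|G(B)|=|\det B|$ for every basis $B$.

For $r\in\Pi(B)$, the right-hand side of (2) is at most $d+\gamma$. Any integral solution that certifies (2) therefore belongs to $X$. So $G(B)$ is exactly the set of points of $\Pi(B)$ that satisfy (2). By (F2), it is all of $\Pi(B)$ if and only if it has $|\det B|$ elements. Correctness now follows from Lemma 1.

There are at most $n^d$ bases, and $|X|\le(n+1)^{d+\gamma}$. Store each $x\in X$ as a list of at most $d+\gamma$ column indices, and remove repetitions from $G(B)$ by sorting. The test then takes $O(n^{2d+\gamma}\log(n+1))$ arithmetic operations and comparisons, all on numbers of polynomial size. $\square$

This completes the proofs of (a) and (b). We turn to the more general statement [3, Theorem 4].

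Let $A=(a_0,\dots,a_n)$ have non-zero columns in $\mathbb Z^d$ that generate a pointed cone. Equivalently, some vector $w$ satisfies $w^{\mathrm T}A\ge\mathbf 1^{\mathrm T}$. (Zero columns are tacitly excluded in [3] as well.) Call $f\in\mathbb N$ a *length bound* for $(A,\gamma)$ if $b+\gamma a_0$ is a sum of at most $f$ columns, with repetitions allowed, whenever

$$b\in\operatorname{cone}(A),\qquad\max\{\mathbf 1^{\mathrm T}x:Ax=b,\ x\ge0\}\le d,\qquad b+\gamma a_0\in\operatorname{int.cone}(A). \tag{3}$$

A family of matrices has *property B* if its members have a common length bound $f(\gamma,d)$. Like the algorithm of [3], ours is given this constant.

**Theorem 3** *There is an algorithm that, given $\gamma$ and non-zero vectors $a_0,\dots,a_n\in\mathbb Z^d$ generating a pointed cone, decides whether they form a $\gamma$-relaxed Hilbert basis with respect to $a_0$. For fixed $d$ and $\gamma$, it runs in polynomial time on any family with property B when supplied with the constant $f(\gamma,d)$.*

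*Proof* Suppose first that $A$ has rank $d$ and that a length bound $f$ is given. Let $\mathcal B$ be the set of bases with $\mathbf 1^{\mathrm T}B^{-1}A\ge\mathbf 1^{\mathrm T}$. The linear program with objective $c=-\mathbf 1$ is bounded, because $w^{\mathrm T}A\ge\mathbf 1^{\mathrm T}$. By (F1), each integral $b\in\operatorname{cone}(A)$ thus satisfies $B^{-1}b\ge0$ for some $B\in\mathcal B$. Rounding down gives $b=r+Bz$ with $r\in\Pi(B)$ and $z\in\mathbb N^d$. Hence the columns form a $\gamma$-relaxed Hilbert basis if and only if

$$r+\gamma a_0\in\operatorname{int.cone}(A)\qquad\text{for all }B\in\mathcal B\text{ and }r\in\Pi(B). \tag{4}$$

For such $B$ and $r$, every $x\ge0$ with $Ax=r$ satisfies

$$\mathbf 1^{\mathrm T}x\le\mathbf 1^{\mathrm T}B^{-1}Ax=\mathbf 1^{\mathrm T}B^{-1}r<d.$$

So the length bound applies, and $r+\gamma a_0\in\operatorname{int.cone}(A)$ holds exactly when $r$ belongs to

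$$V=\{Ax-\gamma a_0: x\in\mathbb N^{n+1},\ \mathbf 1^{\mathrm T}x\le f\}.$$

By (F2), condition (4) is equivalent to $|V\cap\Pi(B)|=|\det B|$ for all $B\in\mathcal B$. Since $|V|\le(n+2)^f$ and there are at most $(n+1)^d$ bases, this can be checked in polynomial time for fixed $d$ and $f$.

If $A$ has rank $k<d$, compute a unimodular matrix $U$ such that the last $d-k$ rows of $UA$ vanish. The Hermite normal form provides one in polynomial time [14, Sect. 5.3]. Replace $A$ by the first $k$ rows of $UA$. The answer is unchanged because $U$ is an automorphism of $\mathbb Z^d$, and $f$ remains a length bound because $k\le d$.

If no length bound is supplied, find $w$ by linear programming and put $W=\max_j w^{\mathrm T}a_j$. Any $b$ satisfying (3) has $w^{\mathrm T}b\le dW$. So every $x\ge0$ with $Ax=b+\gamma a_0$ has $\mathbf 1^{\mathrm T}x\le w^{\mathrm T}Ax\le(d+\gamma)W$, and we may run the test with $f=\lceil(d+\gamma)W\rceil$. $\square$

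## References

1. Baum, S., Trotter, L.E. Jr.: Integer rounding for polymatroid and branching optimization problems. SIAM J. Algebraic Discrete Methods **2**, 416–425 (1981)
2. Cook, W., Lovász, L., Schrijver, A.: A polynomial-time test for total dual integrality in fixed dimension. Math. Program. Study **22**, 64–69 (1984)
3. Eisenbrand, F., Hähnle, N., Pálvölgyi, D., Shmonin, G.: Testing additive integrality gaps. Math. Program. **141**, 257–271 (2013)
4. Eisenbrand, F., Shmonin, G.: Parametric integer programming in fixed dimension. Math. Oper. Res. **33**, 839–850 (2008)
5. Hoşten, S., Sturmfels, B.: Computing the integer programming gap. Combinatorica **27**, 367–382 (2007)
6. Klein, K.-M.: On the fine-grained complexity of the unbounded SubsetSum and the Frobenius problem. arXiv:2108.05581 (2021)
7. Lenstra, H.W. Jr.: Integer programming with a fixed number of variables. Math. Oper. Res. **8**, 538–548 (1983)
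8. Lueker, G.S.: Two NP-complete problems in nonnegative integer programming. Report 178, Computer Science Laboratory, Princeton University (1975)
9. Matsubara, S.: The computational complexity of the Frobenius problem. arXiv:1602.05657 (2016)
10. O'Shea, E., Sebő, A.: Alternatives for testing total dual integrality. arXiv:0803.2065 (2008)
11. Papadimitriou, C.H., Steiglitz, K.: Combinatorial Optimization: Algorithms and Complexity. Prentice-Hall, Englewood Cliffs (1982)
12. Ramírez Alfonsín, J.L.: Complexity of the Frobenius problem. Combinatorica **16**, 143–147 (1996)
13. Rothvoss, T.: A note on the $\Sigma_2^P$-completeness of the Frobenius number. arXiv:2608.30036 (2026)
14. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
15. Sebő, A.: Hilbert bases, Carathéodory's theorem and combinatorial optimization. In: Proceedings of the 1st IPCO Conference, pp. 431–455. University of Waterloo Press (1990)
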